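# Lossless Compressed Sensing under Poisson Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In photon-limited imaging and traffic measurement, each sensor records a Poisson count whose mean is a nonnegative mixture of a few sources. We determine what this mixing costs, for all inference tasks at once. We ask when $n$ sensors can reproduce, in total variation, the counts obtained by observing each of $p$ possible sources separately, given that at most $k$ are active. With no extra exposure, the number of sensors needed for error $\epsilon$ is $\Theta(\min\{p,\ k^{5/2}\log p/(\epsilon^2\log k)\})$. This is the threshold at which compressed and direct counting become equivalent in the sense of Le Cam. Fewer sensors can be compensated by longer exposure, and we find the optimal trade-off up to logarithmic factors. Between $k^2$ and $k^{5/2}$ sensors the exposure factor is $1+k^2/n$. Below $k^2$ sensors it is $s/\sqrt n$, where $s$ is the ratio of the total intensity to the weakest intensity. The lower bounds hold for every nonnegative sensing matrix and every decoder.

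## I. Introduction

This paper concerns sparse signals observed through counts. A vector $w\in\mathbb R_+^p$ with at most $k$ nonzero entries generates independent observations

$$y_i\sim\operatorname{Poisson}(\lambda_{0,i}+a_i^\top w),\qquad i=1,\dots,n .$$

The background rates $\lambda_{0,i}$ and the nonnegative sensing matrix $A=[a_1,\dots,a_n]^\top$ are known.

Motamedvaziri, Rohban and Saligrama [1] pointed out two ways in which this model seems to differ from Gaussian regression. Their sample complexity bounds grow with the scale of $w$. They also grow like $k^2$, which the authors attributed to the positivity of $A$. These were upper bounds for one decoder and one loss, and the factor $k^2$ was later removed for that loss [2]. The underlying question remained: how much information is destroyed by mixing the sources, and how does the loss depend on scale and sparsity?

We answer this question by comparing $y$ with *direct counting*, in which one observes independent variables $z_j\sim\operatorname{Poisson}(w_j)$, $j=1,\dots,p$. We look for a decoder that turns $y$ into a vector with almost the same law as $z$. If one exists, every estimator, test and confidence set for direct counts can be used with compressed data and keeps its guarantee.

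Two resources matter. One is the number $n$ of sensors. The other is the *exposure* $\rho$, the largest column sum of $A$. Direct counting has $n=p$ and $\rho=1$. Let $s$ be the total intensity in units of the weakest active source. For fixed accuracy and $n\ll p$, and ignoring logarithms, the optimal trade-off is as follows.

| Number of sensors | Exposure needed to match direct counting |
|---|---|
| $k\ll n\ll k^2$ | $s/\sqrt n$ |
| $k^2\ll n\ll k^{5/2}$ | $1+k^2/n$ |
| $n\gg k^{5/2}$ | $1$ |

Thus both effects noticed in [1] are real, and they are linked: scale matters precisely below the quadratic number of sensors. There is also a second threshold, at $k^{5/2}$, beyond which compression is free. We determine it up to a constant factor for every $p$.

Section II sets up the problem and Section III states the results. Section IV gives the lemmas and outlines the arguments. Section V concludes, and Appendix A contains the full proofs.

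### A. Related Work

Existing guarantees for Poisson compressed sensing concern particular losses. For bounded matrices, [1] introduces the Restricted Likelihood Perturbation (RLP) condition and derives it from the restricted eigenvalue (RE) condition. The sequel [2] gives $\ell_2$ bounds of order $\sqrt{k\|w\|_1/n}$. Flux-preserving matrices, which have $\rho\le1$, are studied in [3]–[5], and a weighted LASSO in [6]. For the dense designs of [5], [6], the normalized squared error is of order $k\log p$ divided by the total count. The Fisher information of particular designs is compared with that of direct sampling in [7]. We know of no earlier result that compares compressed and direct counting as statistical experiments [8] and optimizes over the matrix.

Quadratic barriers are classical for superimposed codes [9]–[11]. They also occur in universal one-bit support recovery [12], [13] and in $\ell_\infty$ recovery with adversarial noise [14]. Our covering lemma adapts the counting of "own subsets" used for such codes [11] to real matrices. Our designs use standard objects: expanders [4], [15], incoherent codes [9], [16], and a graded version of the list union-free families of [13].

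It is known from work on sample amplification that a $k$-dimensional sample can be enlarged by a fraction $o(k^{-1/2})$ with vanishing error [17]. We need a version with unequal fractions, which we compute using the Charlier–Parseval identity [18]. We also need to subtract one Poisson rate from another. This is analogous to subtraction in Bernoulli factories [19]. Our method, which truncates a signed kernel, was used for other reductions between models in [20].

### B. Applications

**1. Photon-limited imaging.** A passive optical system sends a photon from pixel $j$ to detector $i$ with probability $a_{ij}/\rho$ during an exposure of length $\rho$. Theorems 1 and 2 say when it can replace a full detector array on scenes made of point sources.

**2. Traffic attribution.** In the marketing model of [1], $a_{ij}$ is the number of links from advertiser $j$ to site $i$, and the matrix cannot be chosen. Theorem 3 says when aggregate traffic is as informative as a separate log for each advertiser.

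## II. Problem Setup

### A. Notation

We write $\mathcal P_\lambda$ for the law of independent Poisson variables with mean vector $\lambda$. Total variation distance is $\operatorname{TV}$, and logarithms are natural. The smallest nonzero entry of $w$ is $w_{\min}$. The submatrix of $A$ with columns in $S$ is $A_S$. We set $0/0=0$.

The signal class consists of $0$ and the vectors

$$\mathcal W=\{w\ge0:\ \|w\|_0\le k,\quad w_{\min}\ge\mu,\quad \|w\|_1\le s\,w_{\min}\}.$$

The choice $s=\infty$ allows any dynamic range.

Fix $\delta\in(0,1)$. The letters $c,C$ denote positive constants that depend at most on $\delta$ and may change between occurrences. Throughout,

$$C\le k\le p,\qquad 2k\le s\le\infty,\qquad 1/k\le\epsilon\le1-\delta,$$

and $\mu/\log p$ exceeds a large absolute constant. Some floor $\mu$ is needed, since a single count at one of $n\ll p$ sensors cannot identify its source. The background is zero unless stated otherwise.

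### B. Problem Formulation

A decoder is a Markov kernel $\mathcal K$ from $\mathbb N^n$ to $\mathbb N^p$. It may depend on $A$ and on the class $\mathcal W$, but not on $w$.

**Definition 1 (Deficiency).** The deficiency of $A$ is

$$\Delta(A)=\inf_{\mathcal K}\ \sup_{w\in\mathcal W}\operatorname{TV}(\mathcal K\mathcal P_{\lambda_0+Aw},\ \mathcal P_w).$$

We let $n^*(\rho,\epsilon)$ be the least number of rows of a nonnegative matrix with column sums at most $\rho$ and $\Delta(A)\le\epsilon$.

If $\Delta(A)<\epsilon$, then for every loss with values in $[0,1]$, every risk function attainable from $z$ is attainable from $y$ up to $\epsilon$. When $\rho=1$, one can generate $y$ exactly from $z$ by routing counts to sensors. In that case $\Delta(A)$ is the Le Cam distance between the two experiments. The identity matrix shows that $n^*\le p$ for $\rho\ge1$.

### C. Overlap and Hash Matrices

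**Definition 2 (Overlap).** Let $B\ge0$ have unit column sums. For $j\in S$, define

$$o_j(S)=\sum_i\min\Big\{b_{ij},\ \sum_{l\in S\setminus\{j\}}b_{il}\Big\}.$$

A *$(d,Q)$ hash matrix* consists of $d$ layers of $Q$ rows. Each column has one entry $1/d$ in each layer and zeros elsewhere. For such a matrix, $o_j(S)$ is the fraction of the rows of column $j$ that it shares with other columns of $S$. We call its remaining rows *private*.

## III. Main Results

### A. Lossless Sensing

**Theorem 1.** *Let $\rho=1+\eta$ with $0\le\eta\le1$. Put $u=\eta+\epsilon$ and $v=\eta+\epsilon/\sqrt k$. Then*

$$c\min\Big\{p,\ \frac{k^2\log p}{uv\log k}\Big\}\ \le\ n^*(\rho,\epsilon)\ \le\ \frac{Ck^2\log p}{uv\log(2u/v)} .$$

*In particular,*

$$n^*(1,\epsilon)=\Theta\Big(\min\Big\{p,\ \frac{k^{5/2}\log p}{\epsilon^2\log k}\Big\}\Big).$$

**Corollary 1.** *Let $\rho=1$, $k\to\infty$ and $n=o(p)$. Put $n_0=k^{5/2}\log p/\log k$. The smallest Le Cam distance between an $n$-sensor experiment and direct counting tends to $0$ if and only if $n/n_0\to\infty$. It tends to $1$ if $n/n_0\to0$.*

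**Remark.** The exponent comes from two requirements. Each source must be spread over about $k$ sensors, or a worst-case set of $k-1$ other sources covers it. In addition, a typical source may share only a fraction $k^{-1/2}$ of its sensors, because small losses in $k$ coordinates add in squares. The $k^2$ occupied positions must therefore form a fraction $k^{-1/2}$ of all sensors. The scale $s$ plays no role. □

### B. The Effect of Scale

**Theorem 2.** *Let $2\le\rho\le s/\sqrt k$ and $m=\min\{k,s/\rho\}$. Then*

$$c\min\Big\{p,\ m^2\Big\lceil\frac{\log p}{\log(k\rho)}\Big\rceil\Big\}\ \le\ n^*(\rho,\epsilon)\ \le\ Ck\log p+Cm^2\min\Big\{\log p,\ \frac{\log^2p}{\log^2k}\Big\}.$$

*For $\rho>s/\sqrt k$ we have $k\le n^*(\rho,\epsilon)\le Ck\log p$.*

**Remark.** If $p$ is polynomial in $k$ and $k\log p\le m^2\le p$, the bounds match and $n^*=\Theta(m^2)$. In the range $k\log p\ll n\ll\min\{k^2,p\}$ the optimal exposure is then $\Theta(s/\sqrt n)$. In this range some active sources may have no private sensor at all. The decoder still produces independent Poisson counts for all of them, up to the stated error. □

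*Impact of background.* All our lower bounds hold with any known background, since a decoder can add background counts itself.

The upper bounds of Theorems 1 and 2 persist, with error $2\epsilon$, if the background rates are at most $\lambda$ and $\mu\ge Cn^2(1+\lambda)^2/\epsilon^2$. In our designs each signal rate is either zero or at least $\mu/(2n)$. Set all counts below $\mu/(4n)$ to zero. By the Markov and Chebyshev inequalities, this erases exactly the rows without signal, except with probability $O(n^2(1+\lambda)/\mu)$. On the other rows the background changes the law by at most $2n^2\lambda^2/\mu$ in relative entropy.

### C. Bounded Designs and the RE Condition

The last result uses the normalization of [1]. The entries of $A$ are bounded, and its column sums are unrestricted.

**Theorem 3.** *Let $s<\infty$ and $A\in[0,a]^{n\times p}$, with $n\le p$.*

*(a) Suppose that $as\ge1$, that the background rates are at most $as\mu$, and that $\|Ah\|_2^2\ge\gamma na^2\|h\|_2^2$ for all $2k$-sparse $h$. If $n\ge Cs/(\gamma a)$, then $\Delta(A)\le1/p$.*

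*(b) Every such matrix with $\Delta(A)\le1-\delta$, whether or not it meets the conditions of (a), has $n\ge c\min\{s/a,\ k^2,\ p\}$.*

**Remark.** The RE condition of [1] implies the eigenvalue condition in (a), with $\gamma=\gamma_k/a^2$. Random matrices with independent uniform entries in $\{0,a\}$ satisfy it with $\gamma\ge c$, with high probability, once $n\ge Ck\log p$. To see this, apply the subgaussian restricted isometry theorem [21, Thm. 9.2] to differences of pairs of rows.

Hence, under the conditions of (a), the sample complexity is $\Theta(s/a)$ whenever $k\log p\le s/a\le\min\{k^2,cp\}$. In this range every matrix with $\gamma\ge c$ is optimal up to a constant. □

## IV. Proof Sketch

### A. Lower Bounds

RLP measures the curvature of the expected log-likelihood in the Euclidean metric. We measure it relative to direct counting. For $x\ge0$ and $j$ in its support, put

$$F_j(x)=x_j\sum_i\frac{a_{ij}^2}{(Ax)_i}.$$

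This quantity equals $1$ when $A$ is the identity.

**Lemma 1 (Information).** *Suppose $\Delta(A)\le\epsilon$. Let $x\ge0$ have support $S$, with $1\le|S|\le k$ and $\|x\|_1<s\,x_{\min}$. Then $A_S$ has full column rank, and*

$$\min_{j\in S}F_j(x)\ge c_0:=\delta^4/4,\qquad \sum_{j\in S}(1-F_j(x))_+^2\le C\epsilon^2 .$$

**Lemma 2 (Covering).** *Let $K\ge15$ and $t=\max\{1,\lfloor\log p/(9\log K)\rfloor\}$. Let $B\ge0$ have unit column sums and $n\le\min\{p/2,K^5t\}$ rows. Then at least half of its columns $j$ are* coverable*, meaning that for every set $R$ of at most $t$ rows some $l\ne j$ satisfies*

$$\sum_{i\in R}(b_{ij}-b_{il})_+\le K^{-2}.$$

Lemma 1 limits both the largest overlap and the average overlap. By Lemma 2, the first limit forces typical columns to be spread thinly. A random support then violates the second limit unless $n$ is large.

### B. Upper Bounds

The decoders are built from four scalar conversions.

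**Lemma 3 (Conversions).** *Let $w>0$ and $\lambda\ge0$ be unknown scalars. There are kernels, depending only on $\theta,\tau,V,\sigma$ respectively, with the following properties.*

*(a) For $0\le\theta<1/2$, a $\operatorname{Poisson}((1-\theta)w)$ variable can be converted to a law with $\chi^2$-divergence $(1-4\theta^2)^{-1/2}-1$ from $\mathcal P_w$.*

*(b) Let $P,N$ be independent Poisson variables with $\mathbb EP-\mathbb EN=\tau w>0$ and $\mathbb EP+\mathbb EN\le\tau^2w/150$. They can be converted to $\mathcal P_w$ with TV error at most $5e^{-w}$.*

*(c) An $\mathcal N(w,V)$ variable with $V\le w/150$ can be converted to $\mathcal P_w$ with TV error at most $5e^{-w}$.*

*(d) If $\sigma^2\ge150\lambda$, a $\operatorname{Poisson}(\lambda)$ variable can be converted to $\mathcal N(\lambda,\sigma^2)$ with TV error at most $2e^{-\sigma^2/40}$.*

The errors in (b)–(d) are exponentially small, so they can be summed over many coordinates even at logarithmic intensities.

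**Lemma 4 (Designs).** *There are hash matrices of each of the following kinds.*

*(a) With $u,v$ as in Theorem 1, at most $Ck^2\log p/(uv\log(2u/v))$ rows, and*

$$\sum_{j\in T}o_j(S)\le\frac{v|T|+u|T|^{1/4}}{32}\qquad\text{for all }T\subseteq S,\ |S|\le k+1 .$$

*(b) With $d=8\lceil7\log p\rceil$ and $Q\le Ck$, such that any $\ell\le2k$ columns occupy at least $7d\ell/8$ rows.*

*(c) For any integer $M\ge\sqrt k$, with at most $CM^2\min\{\log p,\log^2p/\log^2k\}$ rows, such that any two columns share at most $d/(2M)$ rows.*

**Lemma 5 (Maximum likelihood).** *Let $A=\rho B$ with $\rho\ge1$, where $B$ is a hash matrix with $o_j(S)\le1/8$ whenever $|S|\le k+1$. For each $w\in\mathcal W$, with probability at least $1-pe^{-c\mu}$, every maximizer of the likelihood over $\mathbb R_+^p$ has the same support as $w$.*

For Theorem 1 we find the support by maximum likelihood, add up the private counts of each source, and restore the missing fraction by Lemma 3(a).

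For Theorem 2 we construct a left inverse of $A$ on a set of candidates, such that the coefficients attached to each sensor have bounded absolute sum. The counts can then be shared out among the sources, giving independent pairs to which Lemma 3(b) applies.

For Theorem 3 we pass to a Gaussian linear model and back.

Corollary 1 follows from Theorem 1 by taking $\epsilon$ fixed and arbitrarily close to $0$ or to $1$.

## V. Conclusions

Compressed counting can replace direct counting for every inference task, and we have determined its price. The price is proportional to the scale below about $k^2$ sensors, is independent of the scale above that number, and vanishes at order $k^{5/2}\log p/\log k$.

Three limitations remain. Outside the cases in which the bounds were shown to match, they differ by a logarithmic factor. At $\rho=2$ this is the same $\log k$ gap as in the classical bounds for superimposed codes. Next, the lower bounds use arbitrarily bright signals in $\mathcal W$, so they do not cover classes with a small absolute cap on intensity. Finally, the decoder of Theorem 3 searches over supports and is not efficient.

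## Appendix A

### A. Useful Bounds

**(U1) Splitting.** If the counts of independent Poisson variables are routed independently to bins, the bin totals are independent Poisson variables.

**(U2) Bernstein's inequality.** If $y\sim\mathcal P_\lambda$, $|g_i|\le b$ and $\sum_i g_i^2\lambda_i\le V$, then

$$\Pr\{g^\top(y-\lambda)\ge x\}\le\exp\big(-x^2/(2V+2bx/3)\big).$$

**(U3) Chernoff's bound.** If each of $N$ trials succeeds with conditional probability at most $q$ given the past, then $x\ge Nq$ or more successes occur with probability at most $(eNq/x)^x$. The same bound holds for a Poisson variable of mean $Nq$.

**(U4) Local asymptotic minimax theorem** [22, Thm. 8.11]. Consider $\nu$ i.i.d. observations from a model that is differentiable in quadratic mean at $x$, with nonsingular Fisher information $J$. For any estimators $T_\nu$ and any symmetric convex set $D$,

$$\sup_{I\text{ finite}}\ \liminf_{\nu\to\infty}\ \max_{h\in I}\ \Pr\nolimits_{x+h/\sqrt\nu}\{\sqrt\nu(T_\nu-x)-h\notin D\}\ \ge\ \mathcal N(0,J^{-1})(D^c).$$

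Randomized estimators are covered by appending a uniform variable to each observation.

**(U5) Gaussian distance** [23, Thm. 1.1]. For positive definite $F$,

$$\operatorname{TV}(\mathcal N(0,I),\mathcal N(0,F^{-1}))\ge\min\{1,\|F-I\|_{\mathrm F}\}/100.$$

### B. Proof of Lemma 1

Suppose that $A_Sh=0$ with $h\ne0$. Take any finite number of distinct small values $\zeta$. For large $\nu$, the signals $\nu(x+\zeta h)$ lie in $\mathcal W$ and give the same law of $y$. Their direct laws concentrate on disjoint sets. This forces $\Delta(A)=1$, so $A_S$ must have full column rank.

Discard the rows on which $A_S$ vanishes. Put

$$J=A_S^\top\operatorname{diag}(Ax)^{-1}A_S,\qquad X=\operatorname{diag}(x_S),\qquad F=X^{1/2}JX^{1/2}.$$

The diagonal entries of $F$ are the numbers $F_j(x)$.

For fixed $h\in\mathbb R^S$ and large $\nu$, the signal $w=\nu x+\sqrt\nu h$ lies in $\mathcal W$. The observation $y$ is then a sum of $\nu$ i.i.d. Poisson vectors with parameter $x+h/\sqrt\nu$, and this model has Fisher information $J$ at $x$. Under direct counting, $X^{-1/2}(z_S-w_S)/\sqrt\nu$ converges to $\mathcal N(0,I)$.

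Apply (U4) to $T_\nu=\widehat z_S/\nu$, where $\widehat z$ is the output of a decoder, and take the infimum over decoders. For every symmetric convex $D$ we obtain

$$\mathcal N(0,I)(D)-\mathcal N(0,F^{-1})(D)\le\epsilon .\tag{1}$$

Let $f_1,f_2,\dots$ be the eigenvalues of $F$ below $1$, and project both Gaussians onto the corresponding eigenspace. The region where the first density exceeds the second is a centered ellipsoid. By (1), the projected laws are within TV distance $\epsilon$. Their Hellinger affinity is therefore at least $\delta$:

$$\delta\le\prod_i\Big(\frac{2\sqrt{f_i}}{1+f_i}\Big)^{1/2}\le\exp\Big(-\frac1{16}\sum_i(1-f_i)^2\Big).$$

Each factor is at most $1$, so each $f_i\ge\delta^4/4$. This proves the first bound.

The display also gives $\sum_i(1-f_i)^2\le C\epsilon^2$ when $\epsilon\ge1/100$. For smaller $\epsilon$ the same bound follows from (U5). Finally, $(1-F_{jj})_+$ is at most the $j$th diagonal entry of the positive part $(I-F)_+$, whose squared Frobenius norm is $\sum_i(1-f_i)^2$. □

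### C. Proof of Lemma 2

If $t=1$, every column that is not the unique maximum of a row is coverable. There are at least $p-n\ge p/2$ such columns.

Let $t\ge2$, and add zero rows if $n<t$. Round all entries down to multiples of $1/(tK^2)$. A *pattern* consists of a set of $t$ rows and the rounded values of a column on them. Since columns sum to one, the number of patterns is at most

$$\binom nt\binom{\lfloor tK^2\rfloor+t}{t}\le\big(e^2K^5(K^2+1)\big)^t\le K^{8t}\le p/2 .$$

So at most $p/2$ columns have a pattern that no other column has. Each remaining column agrees, on any $t$ rows, with some other column to within $1/(tK^2)$ per entry. It is therefore coverable. □

### D. Proof of Lemma 3

**(a)** Duplicate each count independently with probability $\theta/(1-\theta)$. The result $Z$ satisfies

$$\mathbb E(1+\zeta)^Z=\exp(w\zeta+\theta w\zeta^2).$$

Define the Charlier polynomials by $\sum_rC_r(x)\zeta^r=(1+\zeta)^xe^{-w\zeta}$. They are orthogonal under $\mathcal P_w$, with squared norms $w^r/r!$. The function

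$$\sum_{r\ge0}\frac{(\theta w)^r}{r!}\,\frac{(2r)!}{w^{2r}}\,C_{2r}$$

has squared norm $\sum_r\binom{2r}r\theta^{2r}=(1-4\theta^2)^{-1/2}$. Its integral against $(1+\zeta)^x\,d\mathcal P_w$ is $\exp(w\zeta+\theta w\zeta^2)$. It is thus the density of $Z$ with respect to $\mathcal P_w$, which proves (a).

**Signed kernels.** Suppose the data determine a signed measure $f$ of total mass $1$ whose expectation is the target law. Sample from the normalized positive part of $f$. This probability measure differs from $f$ by $2\|f^-\|_1$ in $L^1$. The TV error is therefore at most $\mathbb E\|f^-\|_1$.

**(b)** Define the signed measure $(f_r)_{r\ge0}$ by

$$f(\zeta)=\sum_rf_r\zeta^r=\Big(1+\frac{\zeta-1}\tau\Big)^P\Big(1-\frac{\zeta-1}\tau\Big)^N .$$

Put $V=(\mathbb EP+\mathbb EN)/\tau^2\le w/150$. The hypotheses imply $\tau\ge150$. We have $f(1)=1$ and, for complex $\zeta$,

$$\mathbb Ef(\zeta)=e^{w(\zeta-1)},\qquad \mathbb E|f(\zeta)|^2=\exp\big(2w\operatorname{Re}(\zeta-1)+V|\zeta-1|^2\big).\tag{2}$$

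So $f$ has expectation $\mathcal P_w$. Parseval's identity on $|\zeta|=2$ gives

$$(\mathbb Ef_r^2)^{1/2}\le2^{-r}e^{3w/2}.\tag{3}$$

By (U2), the event

$$\mathcal G=\{P-N\ge\tau w/2,\quad P+N\le\tau^2w/75\}\tag{4}$$

fails with probability at most $2e^{-16w}$. We claim that $f_r>0$ on $\mathcal G$ for all $r\le4w$.

Put $\alpha=1/(\tau-1)$ and $\beta=1/(\tau+1)$. Then $f$ is a positive multiple of $(1+\alpha\zeta)^P(1-\beta\zeta)^N$. Its logarithmic derivative gives, with $f_{-1}=0$,

$$(r+1)f_{r+1}=\big(\alpha P-\beta N-r(\alpha-\beta)\big)f_r-\alpha\beta(P+N-r+1)f_{r-1}.$$

Assume that $f_r>0$ and $0\le f_{r-1}\le20f_r$, which holds for $r=0$. If $r+1\le4w$, then on $\mathcal G$

$$(r+1)f_{r+1}\ge0.49\,wf_r-\frac w{74}f_{r-1}\ge\frac w5f_r .$$

Hence $f_{r+1}\ge f_r/20$, and the claim follows by induction.

By (3) and the Cauchy–Schwarz inequality,

$$\mathbb E\|f^-\|_1\le\sum_{r>4w}2^{-r}e^{3w/2}+2e^{3w/2}\sqrt{\Pr(\mathcal G^c)}\le5e^{-w}.$$

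**(c)** For the observation $\xi$, take $f(\zeta)=\exp(\xi(\zeta-1)-V(\zeta-1)^2/2)$. Both identities in (2) hold. The recurrence is now $(r+1)f_{r+1}=(\xi+V)f_r-Vf_{r-1}$. The event $\mathcal G=\{\xi\ge w/2\}$ fails with probability at most $e^{-18w}$. The rest of the proof of (b) applies unchanged.

**(d)** Let $\mathrm{He}_r$ be the Hermite polynomials, with generating function $e^{x\zeta-\zeta^2/2}$. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. For the count $Y$, take

$$f(x)=\phi_\sigma(x)\,\sigma^{-Y}\mathrm{He}_Y(\sigma+x/\sigma).$$

The generating function gives $\mathbb Ef(x)=\phi_\sigma(x-\lambda)$.

Let $g$ be an independent standard Gaussian variable, and put

$$L=\sigma^{-Y}\mathrm{He}_Y(\sigma+g)=\sum_r\binom Yr\sigma^{-r}\mathrm{He}_r(g).$$

Then $\int f=\mathbb E[L\mid Y]=1$ and $\mathbb E\|f^-\|_1=\mathbb EL^-$. By orthogonality,

$$\mathbb EL^2=\sum_r\frac{r!}{\sigma^{2r}}\,\mathbb E\binom Yr^2=\sum_r\frac{\lambda^r}{\sigma^{2r}}\,\mathbb E\binom{Y+r}r\le e^\lambda\sum_r\Big(\frac{2\lambda}{\sigma^2}\Big)^r\le2e^\lambda .$$

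The zeros of $\mathrm{He}_Y$ are at most $2\sqrt Y$. So $L<0$ requires $g<-\sigma/2$ or $Y>\sigma^2/16$. By the Gaussian tail bound and (U3), this has probability at most $2e^{-\sigma^2/16}$. The Cauchy–Schwarz inequality gives $\mathbb EL^-\le2e^{-\sigma^2/40}$. □

### E. Proof of Lemma 4

Choose the position of every column in every layer independently and uniformly. Given $T\subseteq S$, reveal the columns of $S\setminus T$ first and then those of $T$. Call a position of a column in $T$ a *repeat* if its row is already occupied. Each position is a repeat with conditional probability at most $(|S|-1)/Q$. In a shared row, at least half of the positions belonging to $T$ are repeats. So $d\sum_{j\in T}o_j(S)$ is at most twice the number of repeats.

**(a)** Take

$$Q=\lceil64e^2k/v\rceil,\qquad d=\Big\lceil\frac{800k\log p}{u\log(2u/v)}\Big\rceil .$$

Let $|T|=\ell$ and $b=\ell^{1/4}\ge1$. A violation requires at least $x=d(v\ell+ub)/64$ repeats among $d\ell$ positions. By (U3), its probability is at most

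$$\exp\Big(-x\Big[1+\log\Big(1+\frac u{vb^3}\Big)\Big]\Big).$$

We have $x\ge dub/64$, and

$$b\Big[1+\log\Big(1+\frac u{vb^3}\Big)\Big]\ge1+\log b+\frac13\log\frac u{vb^3}\ge\frac13\log\frac{2u}v .$$

The probability is therefore at most $p^{-4k}$. There are at most $(2p)^{k+1}\le p^{3k}$ pairs $(S,T)$, so a suitable matrix exists.

**(b)** Take $Q=\lceil16e^2k\rceil$ and $S=T$. The number of occupied rows is $d\ell$ minus the number of repeats. By (U3), at least $d\ell/8$ repeats occur with probability at most $e^{-d\ell/8}\le p^{-7\ell}$. A union bound finishes the proof.

**(c)** For the first bound, take $Q=12M$ and $d=\lceil6M\log p\rceil$. Two columns share at least $d/(2M)$ rows with probability at most $(e/6)^{3\log p}<p^{-2}$.

For the second, use the construction of [9]. Put $g=\lceil2\log p/\log k\rceil$ and let $d=Q$ be a prime in $[2Mg,4Mg]$. Take as columns the graphs of $p$ distinct polynomials of degree at most $g$ over $\mathbb F_Q$. There are $Q^{g+1}\ge p$ such polynomials, and any two agree in at most $g\le d/(2M)$ points. □

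### F. Proof of Lemma 5

Put $x=\rho w$ and let $S$ be its support. Up to a constant, the negative log-likelihood is

$$\mathcal L(x')=\|x'\|_1-\sum_iy_i\log(Bx')_i .$$

For $j\in S$, let $X_j$ be the total count on the private rows of $j$. Its mean is at least $7x_j/8$. For $l\notin S$, put

$$Y_l=\sum_{i:\,(Bx)_i>0}\frac{b_{il}\,y_i}{(Bx)_i}.$$

This sum has mean $o_l(S\cup\{l\})\le1/8$, and its coefficients are at most $1/\mu$. By (U2), with probability at least $1-pe^{-c\mu}$, all $X_j\ge x_j/2$ and all $Y_l<1/2$. We work on this event.

Let $\tilde x$ minimize $\mathcal L$ among nonnegative vectors supported in $S$. For $j\in S$, optimality gives $\sum_ib_{ij}y_i/(B\tilde x)_i\le1$. Keeping only the private rows shows that $\tilde x_j\ge X_j\ge x_j/2$. For $l\notin S$ it follows that

$$\partial_l\mathcal L(\tilde x)\ge1-2Y_l>0 .$$

By convexity, every global minimizer vanishes outside $S$. It is then a restricted minimizer, and so is positive on $S$. □

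### G. Proof of the Lower Bounds in Theorems 1 and 2

Let $\Delta(A)\le\epsilon$. The rank statement of Lemma 1 gives $n\ge k$.

If $s=\infty$, replace it by $2k\rho$. Add one row so that all column sums equal $\rho$. Neither step increases the deficiency. Write $A=\rho B$, put $K=k\rho$, and take $t$ from Lemma 2. Then $18t\ge\lceil\log p/\log K\rceil$.

Let $m=\min\{k,s/\rho\}\ge\sqrt k$. In Theorem 1 we have $m=k$ and $uv\ge k^{-5/2}$. We may assume that $n\le c_0p/64$ and $n\le K^5t$, since otherwise the claimed bounds hold.

**Step 1: no column is almost covered by a few others.** Put $r=\lfloor c_0m/4\rfloor$. Let $j\in S$ with $|S|\le r+1$. Give source $j$ amplitude $1$ and the other sources of $S$ amplitude $R=s/(2r)\ge1$. This vector is admissible in Lemma 1.

For $b,b'\ge0$ we have $b^2/(b+Rb')\le(b-b')_++b/R$. Hence

$$c_0\le F_j\le\rho\,(1-o_j(S))+\rho/R .$$

Since $\rho/R\le c_0/2$, it follows that

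$$1-o_j(S)\ge\frac{c_0}{2\rho}\qquad\text{whenever }|S|\le r+1.\tag{5}$$

**Step 2: the quadratic bound.** Take $r'=\lfloor r/2\rfloor$ coverable columns. One of them, say $j$, is the strict maximum of this group in at most $n/r'$ rows.

If $n\le r'^2t$, divide these rows into at most $r'$ sets of size at most $t$, and add a covering column for each set. The resulting set $S$ has size at most $r$, and $1-o_j(S)\le r'K^{-2}\le1/(k\rho)$. This contradicts (5) for large $k$. Therefore

$$n\ge cm^2t.\tag{6}$$

This proves the lower bound of Theorem 2. It also proves that of Theorem 1 when $v$ is bounded below by a constant. From now on $\rho\le2$, and $v$ is less than a sufficiently small constant.

**Step 3: overlaps are small.** Apply Lemma 1 to the indicator vector of $S$. The inequality $b^2/(b+b')\le b-\frac12\min\{b,b'\}$ gives $F_j\le1+\eta-o_j(S)/2$. Consequently

$$o_j(S)\le Cu\quad\text{if }|S|\le k,\qquad\qquad \frac1k\sum_{j\in S}o_j(S)\le Cv\quad\text{if }|S|=k,\tag{7}$$

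where the second bound uses the Cauchy–Schwarz inequality.

**Step 4: columns are spread thinly.** Let $j$ be coverable, and let $\omega$ be the mass of its $rt$ largest entries. Covering these entries with at most $r$ columns gives a set $S$ with $o_j(S)\ge\omega-1/k$.

By (5), $\omega\le1-c_1$ with $c_1=c_0/8$. By (7) and $1/k\le u$, also $\omega\le Cu$. The remaining entries therefore have total mass at least $c_1$, and each is at most

$$h=\frac{Cu}{kt}\le1 .$$

Thus the entries of $B$ that are at most $h$ have total mass at least $c_1p/2$.

**Step 5: a random support.** Put $q=\lceil c_1p/(8nh)\rceil$. Our assumption on $n$ gives $q\le c_1p/(4nh)$. Call an entry *dominated* if at least $q$ other entries of its row are as large or larger.

Each row has at most $q$ entries that are not dominated. Over all rows, those of size at most $h$ have total mass at most $nqh\le c_1p/4$. So the dominated entries have total mass at least $c_1p/4$.

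Let $S$ be a uniformly random set of $k$ columns. Given $j\in S$, a dominated entry $b_{ij}$ contributes in full to $o_j(S)$ with probability at least $1-e^{-(k-1)q/p}$. By (7),

$$\frac{c_1}4\big(1-e^{-(k-1)q/p}\big)\le\mathbb E\,\frac1k\sum_{j\in S}o_j(S)\le Cv .$$

Since $v$ is small, this forces $kq/p\le Cv$. Hence $n\ge ck/(hv)\ge ck^2t/(uv)$. □

### H. Proof of the Upper Bound in Theorem 1

Let $A=\rho B$, with $B$ from Lemma 4(a). Since $u,v\le2$, all overlaps within sets of size at most $k+1$ are at most $1/8$. By Lemma 5, maximum likelihood finds the support $S$ except with probability $pe^{-c\mu}\le\epsilon/2$. It remains to analyze the decoder that is given $S$.

The private counts $X_j$, $j\in S$, are independent Poisson variables with means $(1-\theta_j)w_j$, where

$$\theta_j=\rho\,o_j(S)-\eta$$

is known. If $\theta_j\le0$, thin $X_j$ to obtain exactly $\operatorname{Poisson}(w_j)$. Otherwise apply Lemma 3(a). Output zero outside $S$.

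By Lemma 4(a), the $\ell$th largest overlap is at most $(v+u\ell^{-3/4})/32$. The $\ell$th largest $\theta_j$ is therefore at most $\epsilon(k^{-1/2}+\ell^{-3/4})/16$, which gives $\|\theta_+\|_2\le\epsilon/4$. By independence, the $\chi^2$-divergence of the output from $\mathcal P_w$ is

$$\prod_j\big(1-4(\theta_j)_+^2\big)^{-1/2}-1\le4\|\theta_+\|_2^2 .$$

Since $\operatorname{TV}\le\frac12\sqrt{\chi^2}$, the total error is at most $3\epsilon/4$. □

### I. Proof of the Upper Bound in Theorem 2

The case $\rho>s/\sqrt k$ follows from $\rho=s/\sqrt k$ by monotonicity.

If $\rho<5400$ or $m=k$, then $m\ge k/2700$. In this case take $A=2B$, with $B$ from Lemma 4(c) and $M=4k$. All overlaps within sets of size at most $k+1$ are at most $1/8$. Lemma 5 gives the support, and thinning the private counts gives $\mathcal P_w$.

Now suppose that $\rho\ge5400$ and $m=s/\rho$. Put $M=\lceil32400m\rceil$ and $\tau=\rho/18$. Take $E$ from Lemma 4(b) and $H$ from Lemma 4(c), and set

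$$B=\begin{bmatrix}E\\H\end{bmatrix},\qquad A=\frac\rho2B .$$

This matrix has the stated number of rows. By (U1), we can split $y$ into three independent copies, each with mean $(\rho/6)Bw$. Let $S$ be the support of $w$. If $w=0$ there are no counts and the output below is zero, so assume $w\ne0$.

**Step 1: candidates.** Let $d$ be the number of layers of $E$. Let $\Gamma$ consist of the columns for which at least $3d/4$ of their rows in $E$ have a positive count in the first copy.

Each row occupied by $S$ has mean at least $\rho\mu/(6d)\ge3$. By Hoeffding's inequality, $S\subseteq\Gamma$ except with probability $p^{-3}$.

Also $|\Gamma\setminus S|<k$. Otherwise $S$ and $k$ further candidates would occupy at most $d|S|+dk/4$ rows, which is less than $\frac78d(|S|+k)$. We condition on a value of $\Gamma$ with $S\subseteq\Gamma$ and $|\Gamma|\le2k$.

**Step 2: a left inverse.** By Hall's theorem and Lemma 4(b), the columns $j\in\Gamma$ can be assigned disjoint sets of $7d/8$ of their own rows in $E$. Let the rows of $Y$ be the indicators of these sets.

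The matrix $YE_\Gamma$ has diagonal entries $7/8$, and the other entries of each column sum to at most $1/8$. So $I-YE_\Gamma$ has $\ell_1$ operator norm at most $1/4$. Hence $G=(YE_\Gamma)^{-1}Y$ satisfies

$$GE_\Gamma=I,\qquad \sum_j|G_{ji}|\le4/3\quad\text{for every sensor }i.\tag{8}$$

Define the noise levels $\nu_j=\sum_i|G_{ji}|(Ew)_i$. By (8), they sum to at most $\frac43\|w\|_1$.

**Step 3: the noisiest candidates.** In the second copy, route each count at sensor $i$ of $E$ to bin $j$ with probability $|G_{ji}|/3$. This gives counts $V_j\sim\operatorname{Poisson}(\tau\nu_j)$. Let $U$ index the $M$ largest of them, with $U=\Gamma$ if $|\Gamma|\le M$.

By (U2), except with probability $Cke^{-c\mu}$, we have $\sum_jV_j\le3\tau\|w\|_1$, and $V_j\ge\tau\nu_j/2$ whenever $\nu_j\ge\mu$. On this event,

$$\nu_j\le\max\{\mu,\ 6\|w\|_1/M\}\qquad\text{for all }j\in\Gamma\setminus U.\tag{9}$$

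We condition on a set $U$ for which (9) holds.

**Step 4: a better left inverse.** We define vectors $g_j$, $j\in\Gamma$, with $g_j^\top Bw=w_j$. For $j\notin U$, let $g_j$ equal row $j$ of $G$ on the block $E$ and zero on the block $H$.

For $j\in U$, at least half of its rows in $H$ are private relative to $U$. Let $\psi_j$ be the indicator of those rows, scaled so that $(\psi_j^\top H)_j=1$. The vectors $\psi_j$ have disjoint supports and entries at most $2$. For $l\ne j$, the numbers $c_{jl}=(\psi_j^\top H)_l$ lie in $[0,1/M]$. Let $g_j$ equal $\psi_j$ on the block $H$, and let it equal

$$-\sum_{l\in\Gamma\setminus\{j\}}c_{jl}\,G_{l\cdot}$$

on the block $E$. Then $g_j^\top Bw=w_j$. By (8), the entries of $g_j$ on $E$ are at most $4/(3M)$ in absolute value.

These bounds, together with (8) and (9), give

$$\sum_{j\in\Gamma}|g_{ji}|\le3\quad\text{for every sensor }i,\tag{10}$$

$$\sum_i|g_{ji}|(Bw)_i\le w_j+\frac{6\|w\|_1}M\le\Big(1+\frac{6s}M\Big)w_j\le\frac{\tau w_j}{150}\quad\text{for }j\in S.\tag{11}$$

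**Step 5: subtraction.** In the third copy, route each count at sensor $i$ to source $j$ with probability $|g_{ji}|/3$. This is possible by (10). Add the count to $P_j$ if $g_{ji}>0$ and to $N_j$ if $g_{ji}<0$. By (U1), all these totals are independent Poisson variables, and $\mathbb EP_j-\mathbb EN_j=\tau w_j$.

Output zero in coordinate $j$ if $j\notin\Gamma$ or $(P_j-N_j)^2\le\mu(P_j+N_j)$. Otherwise apply the kernel of Lemma 3(b).

If $w_j=0$, then $P_j$ given $P_j+N_j$ is binomial with parameter $1/2$. By Hoeffding's inequality, the output is zero except with probability $2e^{-\mu/2}$. If $w_j>0$, the hypothesis of Lemma 3(b) holds by (11), and the kernel is applied on the event (4).

Summing over coordinates, the total error is at most $p^{-3}+Cke^{-c\mu}\le1/p\le\epsilon$. □

### J. Proof of Theorem 3

**(a)** The signal $w=0$ is treated in the same way as the others, with $\mu$ in place of $w_{\min}$.

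Split $y$ into independent halves $y'$ and $y''$. Put $\sigma_0^2=300(\max_iy_i'+32\log p)$. All rates are at most $2asw_{\min}$, and $\log p\le asw_{\min}$. By (U2), except with probability $p^{-3}$,

$$150\max_i\mathbb Ey_i''\le\sigma_0^2\le Casw_{\min}.$$

Condition on such a value of $\sigma_0$. Apply Lemma 3(d) to each $y_i''$, double the result, and subtract the background. Up to TV error $2p^{-3}$, we obtain

$$\xi=Aw+\sigma g,\qquad g\sim\mathcal N(0,I),\quad\sigma=2\sigma_0 .$$

The assumption on $n$ ensures that $V:=\sigma^2/(\gamma na^2)\le w_{\min}/150$.

We recover the support $S$ by the usual penalized subset search. Let $\Pi_T$ be the projection onto the span of $A_T$. Except with probability $p^{-3}$, a union bound over $\chi^2$ tails gives, for all $|T|\le k$,

$$\|(\Pi_{S\cup T}-\Pi_T)g\|_2^2+\|(\Pi_{S\cup T}-\Pi_S)g\|_2^2\le C_1|S\triangle T|\log p,$$

where $C_1$ is an absolute constant. Minimize $\|(I-\Pi_T)\xi\|_2^2/\sigma^2+2C_1|T|\log p$ over $|T|\le k$.

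The eigenvalue condition gives $\|(I-\Pi_T)Aw\|_2^2/\sigma^2\ge|S\setminus T|\,w_{\min}^2/V$. Using $\|b+b'\|^2\ge\frac12\|b\|^2-\|b'\|^2$, we see that the criterion at $T$ exceeds its value at $S$ by at least

$$|S\setminus T|\,(75\mu-3C_1\log p)+|T\setminus S|\,C_1\log p .$$

This is positive for $T\ne S$, so the search returns $S$.

Least squares on $S$ gives a Gaussian vector with mean $w_S$ and known covariance $\sigma^2(A_S^\top A_S)^{-1}\preceq VI$. Add independent Gaussian noise to make the covariance equal to $VI$. Apply Lemma 3(c) to each coordinate, and output zero outside $S$. The total error is at most $4p^{-3}+5ke^{-\mu}\le1/p$.

**(b)** We may take the background to be zero. Put $r=\lfloor k/2\rfloor$, and assume that $n\le\min\{p/2,r^2/3\}$. Choose a set $T_0$ of $r$ columns, none of which is the unique maximum of a row of $A$. By Markov's inequality, some $j\in T_0$ satisfies

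$$\sum_i\frac{a_{ij}^2}{\sum_{l\in T_0}a_{il}}\le\frac{3an}r$$

and is the strict maximum of $T_0$ in at most $3n/r\le r$ rows.

For each of those rows, choose another column whose entry there is at least $a_{ij}$. Let $T$ consist of these columns and $T_0\setminus\{j\}$. Then $|T|\le k-1$, and in every row

$$\sum_{l\in T}a_{il}\ge\frac12\sum_{l\in T_0}a_{il}.$$

Give source $j$ amplitude $1$ and the sources in $T$ amplitude $s/(2k)\ge1$. Lemma 1 yields

$$c_0\le F_j\le\frac{4k}s\cdot\frac{3an}r .$$

Hence $n\ge cs/a$. □
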